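# Coin Flips Beat Fixed Schedules: Sharp Stability Thresholds for Variance-Reduced Shuffling on Sums of Nonconvex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variance-reduced shuffling algorithms compute a full gradient whenever they refresh their anchor. The algorithm of Jiang, Zeng and So refreshes with probability $p$ per epoch, and its analysis requires $p>1/2$. This paper studies how far the refresh frequency can be lowered on sums of $n$ possibly nonconvex $L$-smooth quadratics with a convex average, under arbitrary permutations. Let $h/(nL)$ be the step size, and let $C$ be a large absolute constant. For $C/n\le h\le 1/5$, the smallest $p$ that guarantees convergence is $\Theta(h^3)$, and no rule for choosing refresh times, even an adaptive one, improves on this order. In the same range, the best deterministic schedule fixed in advance needs frequency $\Theta(h^2)$. For $h\le1/(72n)$, every $p>0$ guarantees convergence, while periodic refreshing still needs frequency $\Theta(h^2)$ if $n\ge C$. The convergence guarantee extends locally, with high probability, to twice continuously differentiable nonconvex sums near minimizers that satisfy a Polyak–Łojasiewicz inequality.

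**Key Words:** Shuffling gradient descent, Variance reduction, Bernoulli distribution, Stability threshold, Lower bound

## 1 Introduction

The stochastic variance reduced gradient (SVRG) technique [2] corrects each sampled gradient with information computed at an anchor point. Moving the anchor costs a pass over the data, so one would like to move it rarely. The original algorithm does so periodically. The works [3, 4] use a coin flip instead, and the work [5] uses inner loops of geometric length. Under sampling with replacement, these randomized variants retain the rates of SVRG, simplify the analysis, and need less knowledge of the problem.

For sampling without replacement, the work [6] flips one coin per epoch. Its guarantees concern uniformly random permutations and convex components, and they restrict either $p$ or the step size in terms of the condition number. The work [1] introduced the probabilistic variance-reduced shuffling gradient (PVR-RG) algorithm for nonconvex components and arbitrary permutations. Its step-size condition contains the factor $2p-1$, so it certifies a saving of less than half of the full gradients. The works [7, 8] avoid separate full gradients by changing the estimator, but they still move the anchor in every epoch. Existing lower bounds for shuffling, such as [8–10], concern convergence rates. None of these results identifies how often the anchor must move, or whether the coin achieves anything that a deterministic schedule cannot.

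This paper answers both questions for sums of quadratics, which describe the linearized algorithm near a minimizer of a nonconvex problem. The contributions are as follows, where $h/(nL)$ is the step size.

- On sums of quadratics with a convex average, PVR-RG converges under arbitrary permutations whenever $p\ge72h^3-h^2/n$. This condition does not involve the condition number, and it allows every $p>0$ when $h\le1/(72n)$. A local version holds for nonconvex sums near Polyak–Łojasiewicz minimizers.
- For $C/n\le h\le1$, one four-dimensional example, visited in cyclic order, diverges under every sequence of refresh times with frequency below $ch^3$. Hence the Bernoulli rule has the optimal order among all refresh rules.
- In the same range, every fixed schedule with frequency below $ch^2$ diverges under a suitable sequence of permutations. For periodic schedules and $n\ge C$, the cyclic order suffices and $h$ may be arbitrarily small.

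The mechanism is simple. When the average function is nearly flat, one epoch can rotate the displacement from the anchor by an angle of order $h^2$ and stretch it by a relative amount of order $h^3$. The same components damp it by a relative amount of order $h^2/n$. A fixed schedule can refresh just when the rotated displacement points uphill. The coin averages over the rotation, so only the stretching has to be controlled.

Several ingredients have precedents. The second-order term of an epoch, and the cancellation of its order-dependent part by reversal, are studied in [11–13]. The damping corresponds to the implicit regularizer of [11]. Noncommuting matrices give counterexamples for shuffling in [14]. The telescoping effect of the coin is the idea behind [4, 5], and random durations are a known remedy for resonance in Hamiltonian Monte Carlo [15].

Section 2 states the problem and the thresholds. Section 3 proves the convergence guarantees, Section 4 constructs the examples, and Section 5 concludes.

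### 1.1 Notation

We write $[n]=\{0,\dots,n-1\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\otimes$ is the Kronecker product, and $\mathrm i$ is the imaginary unit. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 2 Problem Description and Refresh Rules

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x),$$
where each $f_i$ is $L$-smooth. For $\eta>0$, put $\gamma=\eta/n$ and $h=\eta L$. Algorithm 1 is the algorithm of [1] with the refresh decisions $\xi_k\in\{0,1\}$ left open.

**Algorithm 1** Variance-reduced shuffling with a general refresh rule

> Choose $x_0$ and set $\xi_0=1$. For $k=0,1,\dots$:
>
> 1. Set $\tau_k=x_k$ if $\xi_k=1$, and $\tau_k=\tau_{k-1}$ otherwise.
> 2. Choose a permutation $\pi_k$ of $[n]$ and set $x_k^0=x_k$.
> 3. For $i=0,\dots,n-1$, compute
> $$g_k^i=\nabla f_{\pi_k^i}(x_k^i)-\nabla f_{\pi_k^i}(\tau_k)+\nabla f(\tau_k),\qquad x_k^{i+1}=x_k^i-\gamma g_k^i.$$
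> 4. Set $x_{k+1}=x_k^n$.

Let $0=k_0<k_1<\cdots$ be the epochs with $\xi_k=1$. The epochs $k_j,\dots,k_{j+1}-1$ form a *run*. Put $S_k=\xi_1+\dots+\xi_k$ and call $\liminf_k S_k/k$ the *refresh frequency*.

Under the *Bernoulli rule*, which gives PVR-RG, each $\xi_k$ with $k\ge1$ equals one with probability $p\in(0,1)$, independently of the past. A *fixed schedule* is a deterministic sequence $(\xi_k)$ chosen in advance. It is *periodic* if $k_j=jm$ for some $m$. Under every rule, $\pi_k$ may depend on the problem and on the entire history, including $\xi_k$, but not on future coins.

Let $\mathcal Q(n,L)$ be the class of problems
$$f_i(x)=\tfrac12x^\top H_ix,\qquad H_i=H_i^\top,\qquad \|H_i\|\le L,\qquad \textstyle\sum_iH_i\succeq0.$$
A rule is *stable* if $\nabla f(x_k)\to0$ almost surely for every problem in $\mathcal Q(n,L)$, every $x_0$, and every admissible choice of permutations. Table 1 summarizes the results. For an adaptive rule, the frequency is measured on its worst problem.

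**Table 1:** Infimum of the refresh frequencies of stable rules, for $n\ge C$

| Rules | $h\le 1/(72n)$ | $C/n\le h\le1/5$ | Proved in |
|---|---|---|---|
| Bernoulli | $0$ | $\Theta(h^3)$ | Theorems 3.1, 4.1 |
| All rules | $0$ | $\Theta(h^3)$ | Theorems 3.1, 4.1 |
| Fixed schedules | not determined here | $\Theta(h^2)$ | Proposition 3.1, Theorem 4.2 |
| Periodic | $\Theta(h^2)$ | $\Theta(h^2)$ | Proposition 3.1, Theorem 4.3 |

## 3 Theoretical Analysis

The convergence analysis covers a class larger than $\mathcal Q(n,L)$.

**Assumption 3.1.** *Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.*

**Assumption 3.2.** *For some $\nu\in[0,L]$, the function $f+\frac\nu2\|\cdot\|^2$ is convex, and there are symmetric matrices $D_i$ such that each map $x\mapsto\nabla f_i(x)-\nabla f(x)-D_ix$ is $\nu$-Lipschitz.*

One can take $\nu=0$ whenever $f$ is convex and the differences $f_i-f$ are quadratic. In particular, both assumptions hold on $\mathcal Q(n,L)$ with $\nu=0$. Write $\Delta=f(x_0)-f^*$.

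In the next two lemmas, fix an epoch, drop the index $k$, and relabel the components so that $\pi^i=i$. Define
$$y=x-\tau,\qquad \delta_i=x^i-x,\qquad d_i=\nabla f_i-\nabla f,\qquad w_i=d_i(x)-d_i(\tau),$$
$$G=\|\nabla f(x)\|,\qquad V^2=\frac1n\sum_i\|w_i\|^2,\qquad U^2=G^2+V^2,\qquad R=\max_{0\le i\le n}\|\delta_i\|.$$
The $w_i$ are the centered versions of $\nabla f_i(x)-\nabla f_i(\tau)$. Hence
$$\textstyle\sum_iw_i=0,\qquad V\le L\|y\|.\tag{1}$$

The first lemma is a descent estimate that follows the argument of [1, Lemmas 3.1 and 3.2].

**Lemma 3.1.** *Under Assumption 3.1, if $h\le1/4$, then*
$$R\le\tfrac43\eta U,\qquad \|\delta_n\|\le\eta G+hR,\qquad f(x^n)\le f(x)-\tfrac\eta3G^2+\eta h^2V^2.$$

*Proof.* Let $u_i=\nabla f_i(x^i)-\nabla f_i(x)$. Then
$$g^i=\nabla f(x)+w_i+u_i,\qquad \|u_i\|\le LR.\tag{2}$$
By (1), the mean of $\|\nabla f(x)+w_i\|^2$ is $U^2$. Thus $R\le\eta U+hR$, which gives the first claim. Also $\delta_n=-\eta(\nabla f(x)+\bar u)$, where $\bar u$ is the mean of the $u_i$. This gives the second claim. Finally, smoothness and $h\le1$ yield
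$$f(x^n)\le f(x)-\tfrac\eta2G^2+\tfrac\eta2\|\bar u\|^2\le f(x)-\tfrac\eta2G^2+\eta h^2(G^2+V^2).$$
The third claim follows from $h^2\le1/16$. $\square$

The next lemma is the key estimate. It shows that the second-order effect of the $w_i$ can only decrease the distance to the anchor, whatever the permutation.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, if $h\le1/4$, then*
$$\|x^n-\tau\|^2\le(1+4\eta\nu)\|y\|^2-2\eta\big(f(x)-f(\tau)\big)+\frac{3\eta^2}hG^2+\eta^2\Big(14h-\frac1n\Big)V^2.$$

*Proof.* We start from
$$\|x^n-\tau\|^2=\|y\|^2-\frac{2\eta}n\sum_i\langle y,g^i\rangle+\|\delta_n\|^2\tag{3}$$
and write $g^i=\nabla f(x^i)+w_i+\big(d_i(x^i)-d_i(x)\big)$. By (1), the terms $\langle y,w_i\rangle$ sum to zero.

As in [16], split $y=(x-x^i)+(x^i-\tau)$. Smoothness for the first part and weak convexity for the second give
$$\langle y,\nabla f(x^i)\rangle\ge f(x)-f(\tau)-\tfrac L2R^2-\nu(\|y\|^2+R^2).\tag{4}$$
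Next, $\|d_i(x^i)-d_i(x)-D_i\delta_i\|\le\nu R$ and $\|w_i-D_iy\|\le\nu\|y\|$. Since $D_i$ is symmetric,
$$\langle y,d_i(x^i)-d_i(x)\rangle\ge\langle w_i,\delta_i\rangle-\nu(\|y\|^2+R^2).\tag{5}$$
The identity $\sum_iw_i=0$ implies $\sum_{j<i}\langle w_i,w_j\rangle=-nV^2/2$, where the sum is over all pairs. Using $\delta_i=-\gamma\sum_{j<i}g^j$ and (2), we obtain
$$\frac1n\sum_i\langle w_i,\delta_i\rangle\ge\frac\gamma2V^2-\eta V(G+LR).\tag{6}$$

Substitute (4)–(6) into (3), and use $\|\delta_n\|^2\le2\eta^2G^2+2h^2R^2$ and $\eta\nu\le h$. The result is
$$\begin{aligned}\|x^n-\tau\|^2\le{}&(1+4\eta\nu)\|y\|^2-2\eta\big(f(x)-f(\tau)\big)-\frac{\eta^2}nV^2\\&+(5h+2h^2)R^2+2\eta hVR+2\eta^2VG+2\eta^2G^2.\end{aligned}$$
Lemma 3.1 gives $(5h+2h^2)R^2+2\eta hVR\le13h\eta^2U^2$. The inequalities $2VG\le hV^2+G^2/h$ and $13h+2+1/h\le3/h$ complete the proof. $\square$

The two lemmas combine to give the convergence guarantee for the Bernoulli rule.

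**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $p\in(0,1)$ satisfies $p\ge16\eta\nu$ and*
$$h\le\tfrac14,\qquad p+\frac{h^2}n\ge72h^3.\tag{7}$$
*Then, for every admissible choice of permutations, PVR-RG satisfies*
$$\sum_{k=0}^\infty\mathbb E\|\nabla f(x_k)\|^2\le\frac{6\Delta}\eta\left(1+\frac{8h^4}{p\,(p+h^2/n)}\right).\tag{8}$$
*In particular, $\nabla f(x_k)\to0$ almost surely. If also $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu>0$, then $\mathbb Ef(x_k)-f^*$ converges to zero linearly.*

*Proof.* Let $M=(p+h^2/n)/(4h^4)$. Condition (7) gives $M\ge18/h$. Define the nonnegative quantity
$$\Phi_k=\frac{\|y_k\|^2}{1-p}+\frac{2\eta}p\big(f(\tau_k)-f^*\big)+(M-2)\eta\big(f(x_k)-f^*\big).$$
Let $\mathbb E_k$ denote the expectation over $\xi_{k+1}$, given everything that precedes it. Then
$$\mathbb E_k\|y_{k+1}\|^2=(1-p)\|x_{k+1}-\tau_k\|^2,\qquad \mathbb E_kf(\tau_{k+1})=f(\tau_k)+p\big(f(x_{k+1})-f(\tau_k)\big).$$
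Apply Lemma 3.2 and use $1/(1-p)\ge1+p$. The terms in $f(\tau_k)$ cancel, and Lemma 3.1 then gives
$$\begin{aligned}\mathbb E_k\Phi_{k+1}-\Phi_k&\le(4\eta\nu-p)\|y_k\|^2+M\eta\big(f(x_{k+1})-f(x_k)\big)+\frac{3\eta^2}hG_k^2+\eta^2\Big(14h-\frac1n\Big)V_k^2\\&\le-\frac{3p}4\|y_k\|^2-\eta^2\Big(\frac M3-\frac3h\Big)G_k^2+\eta^2\Big(Mh^2+14h-\frac1n\Big)V_k^2.\end{aligned}$$
Here $M/3-3/h\ge M/6$, and
$$Mh^2+14h-\frac1n\le2Mh^2-\frac1n\le\frac p{2h^2}.$$
Since $\eta^2V_k^2\le h^2\|y_k\|^2$ by (1), it follows that
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac p4\|y_k\|^2-\frac{M\eta^2}6G_k^2.\tag{9}$$
Summing over $k$ and using $\Phi_0\le\eta(M+2/p)\Delta$ proves (8).

Under the additional inequality, we have $f(x_k)-f^*\le G_k^2/(2\mu)$ and $f(\tau_k)-f^*\le(G_k^2+L^2\|y_k\|^2)/\mu$. Thus $\Phi_k$ is at most a fixed multiple of $G_k^2+\|y_k\|^2$. By (9), there is $\theta\in(0,1)$ such that
$$\mathbb E_k\Phi_{k+1}\le(1-\theta)\Phi_k.\tag{10}$$
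This proves the linear convergence. $\square$

Near a local minimizer of a $C^2$ sum, Assumption 3.2 holds with arbitrarily small $\nu$. This gives the following result for nonconvex problems.

**Corollary 3.1.** *Let Assumption 3.1 and (7) hold. Let $x^*$ be a local minimizer of $f$. Suppose that near $x^*$ each $f_i$ is $C^2$ and $\|\nabla f\|^2\ge2\mu(f-f(x^*))$ for some $\mu>0$. Then the probability that PVR-RG converges linearly to a local minimizer tends to one as $x_0\to x^*$.*

*Proof.* Take $D_i=\nabla^2f_i(x^*)-\nabla^2f(x^*)$ and $\nu=\min\{L,p/(16\eta)\}$. Since $\nabla^2f(x^*)\succeq0$ and the Hessians are continuous, Assumption 3.2 holds on a ball of some radius $3a$ around $x^*$. Shrink $a$ so that $f\ge f(x^*)$ and the assumed gradient inequality also hold there.

Let $\kappa$ be the first $k$ with $\|x_k-x^*\|>a$. For $k<\kappa$, we have $U_k\le3La$ and hence $R_k\le a$, so the whole epoch stays in the ball. With $f^*$ replaced by $f(x^*)$, the inequalities (9), (10) and $\Phi_{k+1}\ge0$ therefore hold on $\{k<\kappa\}$. Consequently,
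$$\mathbb E[\Phi_k\mathbf 1_{k<\kappa}]\le(1-\theta)^k\Phi_0.$$
On the same event, (9) and Lemma 3.1 bound $G_k^2$ and $R_k^2$ by fixed multiples of $\Phi_k$. Thus the expectation of
$$\sum_{k<\kappa}(1-\theta)^{-k/4}(R_k+\eta G_k)$$
is at most a fixed multiple of $\sqrt{\Phi_0}$, which tends to zero as $x_0\to x^*$.

By Markov's inequality, this sum is at most $a/2$ with probability tending to one. On that event, if $\|x_0-x^*\|\le a/2$, then $\kappa=\infty$ and the iterates converge linearly to a stationary point inside the ball. The gradient inequality shows that this point has value $f(x^*)$, so it is a local minimizer. $\square$

For comparison, a routine argument gives the guarantee for schedules with short runs.

**Proposition 3.1.** *Let Assumption 3.1 hold with $h\le1/4$. If every run has length at most $m\le1/(6h^2)$, then $\sum_k\|\nabla f(x_k)\|^2\le5\Delta/\eta$ for all permutations.*

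*Proof.* Within a run, Lemma 3.1 and (1) give $\|y_{k+1}\|\le(1+\frac43h^2)\|y_k\|+\frac43\eta G_k$. The run starts with $y=0$, and $(1+\frac43h^2)^m\le\frac32$. Hence $\|y_k\|\le2\eta\sum_jG_j$, where sums are taken over the run. The Cauchy–Schwarz inequality gives
$$\sum_k\eta h^2V_k^2\le4\eta h^4m^2\sum_kG_k^2\le\frac\eta9\sum_kG_k^2.$$
By Lemma 3.1, the run decreases $f$ by at least $\frac{2\eta}9\sum_kG_k^2$. Summing over the runs proves the claim. $\square$

## 4 Lower Bounds

This section constructs the examples that match Section 3. Throughout, $\varepsilon$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and independent of $\varepsilon$, while $c$ and $C$ are chosen after $\varepsilon$.

### 4.1 Construction of the examples

Define
$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Q(t)=e^{tX}e^{tZ}e^{-tX}e^{-tZ}.$$
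The matrix $Q(t)$ supplies both the rotation and the stretching.

**Lemma 4.1.** *For sufficiently small $t>0$, the following statements hold.*

*(a) There is a real-linear identification of $\mathbb R^2$ with $\mathbb C$, satisfying $|z|/2\le\|z\|\le2|z|$, under which $Q(t)$ is multiplication by $e^{\mathrm i\omega(t)}$. Here $\omega(t)=2\arcsin(\sinh^2t)=2t^2(1+O(t^2))$.*

*(b) $\log\|Q(t)\|=2\sqrt2\,t^3(1+O(t^2))$.*

*Proof.* Put $J=XZ$, $s=\sinh t$ and $s'=\cosh t$. The matrices $X,Z,J$ anticommute pairwise, and $X^2=Z^2=-J^2=I$. Multiplying out gives
$$Q(t)=(1-2s^4)I+2s^2s'^2J+2s^3s'(Z-X).$$
Hence $Q(t)=\cos\omega(t)\,I+\sin\omega(t)\,J_t$, where
$$J_t=\frac{s'J+s(Z-X)}{\sqrt{1-s^2}},\qquad J_t^2=-I,\qquad J_t=J+O(t).$$
Identifying $a_1+\mathrm ia_2$ with $(a_1I+a_2J_t)(1,0)^\top$ proves (a).

The norm of $a_1I+a_2J+a_3X+a_4Z$ is $\sqrt{a_1^2+a_2^2}+\sqrt{a_3^2+a_4^2}$, and its determinant is $a_1^2+a_2^2-a_3^2-a_4^2$. Since $\det Q(t)=1$, we get $\log\|Q(t)\|=\operatorname{arsinh}(2\sqrt2\,s^3s')$. This proves (b). $\square$

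For a quadratic sum with mean Hessian $\mu I$, put $b=\eta\mu$. An inner step reads
$$x^{i+1}-\tau=(I-\gamma H_{\pi^i})(x^i-\tau)-\tfrac bn\tau.$$
Let $A$ be the product of the factors $I-\gamma H_{\pi^i}$ over an epoch, with later factors on the left. Let $A_{>j}$ be the product of those after step $j$. Then
$$x_{k+1}-\tau_k=Ay_k-bB\tau_k,\qquad B=\frac1n\sum_{j\in[n]}A_{>j},\qquad \|B-I\|\le e^{\gamma\sum_i\|H_i\|}-1.\tag{11}$$

Let $n\ge21$ and $r=\lfloor n/21\rfloor\ge n/42$. The examples are assembled from the following pieces.

- A *$(t,Y)$-block*, for $Y\in\{\pm X,\pm Z\}$, has $r$ components with Hessian $-\gamma^{-1}\tanh(t/r)Y$. Its product is $e^{tY}/\cosh^r(t/r)$, and its Hessians have norm at most $42t/\eta$.
- A *$t$-loop* consists of the four blocks with $Y=-Z,-X,Z,X$. Its Hessians sum to zero. In this order its product is $e^{-\beta(t)}Q(t)$, where
$$\beta(t)=4r\log\cosh(t/r)\in[0,2t^2/r].$$
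In the *idle order* $-Z,Z,-X,X$, its product is $e^{-\beta(t)}I$.
- A *curvature block* has $r$ components with Hessian $\frac b{\gamma r}I$, of norm at most $42b/\eta$. Its product is $(1-b/r)^rI$, and it contributes $(b/\eta)I$ to the mean Hessian.

Unused components are zero and are visited last. The *cyclic order* visits the pieces as listed in each example.

The *planar example* $\mathcal P(t,b)$ is a $t$-loop followed by a curvature block. Its average is $f(x)=\frac b{2\eta}\|x\|^2$, and it belongs to $\mathcal Q(n,L)$ if $t,b\le h/42$. For small $t$ and $b$, Lemma 4.1(a) turns (11) into the complex recursion
$$x_{k+1}-\tau_k=\alpha y_k-b\zeta\tau_k,\qquad \alpha=e^{\rho+\mathrm i\omega(t)},\qquad 0\le-\rho\le\frac{2t^2}r+2b.\tag{12}$$
For $\tau_k\ne0$, the number $\zeta$ is defined by $B\tau_k=\zeta\tau_k$. It depends on the anchor, is constant during a run, and satisfies $\zeta=1+O(t+b)$. Therefore, $T$ epochs after a refresh, the iterate equals the anchor multiplied by
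$$\varphi(T)=1-b\zeta\,\frac{\alpha^T-1}{\alpha-1}.\tag{13}$$

In the planar example $|\alpha|<1$. The next lemma realizes the same recursion with $|\alpha|>1$ inside a four-dimensional problem.

**Lemma 4.2.** *Let $42/(\varepsilon^2n)\le h\le1$, $\sigma=\varepsilon h$ and $0<t\le\sigma$. There are a problem in $\mathcal Q(n,L)$ on $\mathbb R^4$ with $f(x)=\frac b{2\eta}\|x\|^2$ and a $2\times4$ matrix $\Pi$ with orthonormal rows such that, in the coordinates of Lemma 4.1(a),*
$$\Pi(x_{k+1}-\tau_k)=e^{\rho+\mathrm i\omega_k}\,\Pi y_k-b\zeta_k\,\Pi\tau_k.\tag{14}$$
*Here $\omega_k=\omega(t)$ if epoch $k$ uses the cyclic order, and $\omega_k=0$ if it uses a second order, called idle. The number $\zeta_k$ depends only on $\Pi\tau_k$ and the order. Moreover,*
$$\rho=4\sqrt2\,\sigma^3(1+O(\varepsilon)),\qquad b=\rho(1+O(\varepsilon)),\qquad \zeta_k=1+O(\varepsilon).$$

*Proof.* Let $\Gamma$ be a $\sigma$-loop followed by a copy of it in reverse order. Each factor is symmetric, so the product of $\Gamma$ is
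$$N=e^{-2\beta(\sigma)}Q(\sigma)^\top Q(\sigma).$$
Let $v$ be a unit eigenvector for the largest eigenvalue $e^\lambda$ of $N$. Since $r\sigma\ge1/\varepsilon$, we have $\beta(t)\le\beta(\sigma)\le2\varepsilon\sigma^3$. Lemma 4.1(b) then gives $\lambda=4\sqrt2\,\sigma^3(1+O(\varepsilon))>0$.

Let $F=2vv^\top-I$, and obtain $\Gamma'$ from $\Gamma$ by conjugating every Hessian by $F$. Its product is $FNF=N$. Choose $b$ so that $(1-b/r)^r=e^{-\lambda}$, which gives $b=\lambda(1+O(\lambda))$. On $\mathbb R^2\otimes\mathbb R^2$, take the following pieces in order:

1. a $t$-loop acting on the second factor;
2. $\Gamma$ acting on the first factor;
3. a curvature block;
4. $\Gamma'$ acting on the first factor.

These use $21r\le n$ components, whose Hessians have norm at most $42\varepsilon L\le L$. The idle order changes only the first piece. Put $\Pi=v^\top\otimes I$ and $\rho=\lambda-\beta(t)$. In the cyclic order,
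$$A=(e^{-\lambda}N^2)\otimes(e^{-\beta(t)}Q(t)),\qquad\text{so}\qquad \Pi A=e^\rho Q(t)\Pi.$$
In the idle order, $\Pi A=e^\rho\Pi$.

It remains to show that $\Pi B=B'\Pi$ for a $2\times2$ matrix $B'$. For a step $j$ outside $\Gamma$ and $\Gamma'$, the first tensor factor of $A_{>j}$ is a multiple of a power of $N$. Hence $\Pi A_{>j}$ has the required form.

Now pair a step of $\Gamma$ with the corresponding step of $\Gamma'$, and let $K$ be the product of the later factors within $\Gamma$. The pair contributes to $n\Pi B$ the term
$$\big(v^\top Ne^{-\lambda}K+v^\top FKF\big)\otimes I=\big(v^\top K(I+F)\big)\otimes I=2(v^\top Kv)\,\Pi.$$
Thus $\Pi B=B'\Pi$, with $B'=\Pi B\Pi^\top$. By (11), $\|B'-I\|=O(\sigma)=O(\varepsilon)$. Applying $\Pi$ to (11) proves (14). $\square$

### 4.2 Divergence below the thresholds

The first lower bound holds for every sequence of refresh decisions. It therefore covers randomized rules, adaptive rules, and rules that know the problem.

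**Theorem 4.1.** *Let $C/n\le h\le1$. There are a problem in $\mathcal Q(n,L)$ on $\mathbb R^4$ with strongly convex average and a rank-two matrix $\Pi$ such that, in the cyclic order and for every sequence $(\xi_k)$,*
$$\|x_k\|\ge\exp\big(ch^3k-C(S_k+1)\big)\,\|\Pi x_0\|\qquad\text{for all }k.$$
*In particular, if $\Pi x_0\ne0$ and the refresh frequency is below $(c/C)h^3$, then the gradients are unbounded.*

*Proof.* In Lemma 4.2, choose $t\le\sigma$ with $\omega(t)=4\sqrt2\,\sigma^3$. This is possible because $\omega(\sigma)\ge2\sigma^2$. By (14), $T$ epochs after a refresh we have $\Pi x=\varphi(T)\Pi\tau$, with $\varphi$ as in (13) and $\alpha=e^{\rho+\mathrm i\omega(t)}$. Put
$$\psi=\frac{\alpha-1}{b\zeta}=1+\mathrm i+O(\varepsilon),\qquad\text{so that}\qquad \varphi(T)=\frac{1+\psi-\alpha^T}\psi.$$

The spiral $\{e^{(1+\mathrm i)u}:u\ge0\}$ misses the point $2+\mathrm i$. Indeed, equality of moduli forces $u=\log\sqrt5\approx0.80$, while $\arg(2+\mathrm i)\approx0.46$. Hence
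$$c_1=\min_{0\le u\le2}|2+\mathrm i-e^{(1+\mathrm i)u}|>0.$$

If $\rho T\le2$, then $\alpha^T=e^{(1+\mathrm i)\rho T}+O(\varepsilon)$, and so $|1+\psi-\alpha^T|\ge c_1/2$. If $\rho T>2$, then $|1+\psi-\alpha^T|\ge e^{\rho T}-3\ge e^{\rho T}/2$. Since $|\psi|\le2$, there is an absolute constant $c_2\in(0,1)$ such that
$$|\varphi(T)|\ge c_2e^{\rho T}\qquad\text{for all }T\ge0.$$
Multiplying over the $S_k$ completed runs and the current run gives $|\Pi x_k|\ge c_2^{S_k+1}e^{\rho k}|\Pi x_0|$. The theorem follows from $\rho\ge ch^3$ and Lemma 4.1(a). $\square$

If the refresh times are known in advance, a half-turn can be placed just before each of them. This raises the necessary frequency from $h^3$ to $h^2$.

**Theorem 4.2.** *Let $C/n\le h\le1$. There is a problem in $\mathcal Q(n,L)$ on $\mathbb R^4$ with strongly convex average that has the following property. For every fixed schedule with frequency below $ch^2$, some deterministic sequence of permutations, taking at most two values, makes the gradients unbounded for every $x_0$ outside a two-dimensional subspace.*

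*Proof.* Let $q=\lceil\pi/\sigma^2\rceil$, and choose $t\le\sigma$ in Lemma 4.2 so that $\omega(t)=\pi/q$. Then $\rho q=O(\varepsilon)$, and $\alpha=e^{\rho+\mathrm i\pi/q}$ satisfies $\alpha^q=-e^{\rho q}$. Assume $\Pi x_0\ne0$.

Use the cyclic order in the last $q$ epochs of each finite run of length $T>q$. Use the idle order in all other epochs. By (14), such a run multiplies $\Pi\tau$ by
$$\phi=1+b\zeta\sum_{j=q}^{T-1}e^{\rho j}-b\zeta'\sum_{j=0}^{q-1}\alpha^j=1+b\zeta\,\frac{e^{\rho T}-1}{e^\rho-1}+O(\rho q),$$
where $\zeta$ and $\zeta'$ correspond to the idle and cyclic orders. The last expression is also valid for a run with $T\le q$, since then both $\phi-1$ and the middle term are $O(\rho q)$.

The real part of $b\zeta/(e^\rho-1)$ is at least $1/2$. Hence, for an absolute constant $C_1$,
$$|\phi|\ge\frac{1+e^{\rho T}}2-O(\rho q)\ge e^{\rho T/2}\big(1-O(\rho q)\big)\ge e^{\rho(T-C_1q)/2}.$$
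Multiplying over the runs yields
$$|\Pi x_{k_j}|\ge e^{\rho(k_j-C_1qj)/2}|\Pi x_0|.\tag{15}$$

Choose $c$ so that $ch^2\le1/(2C_1q)$. Suppose first that there are infinitely many refreshes. For $k_j\le k<k_{j+1}$, we have $S_k/k\ge j/k_{j+1}$, so $\liminf_jj/k_j<1/(2C_1q)$. The exponent in (15) is then at least $\rho k_j/4$ for infinitely many $j$.

If there are finitely many refreshes, the last anchor has $\Pi\tau\ne0$ by (15). The final run is idle, and (14) gives $|\Pi y_k|\to\infty$. $\square$

For a periodic schedule, the order need not change, and $h$ need not exceed $C/n$.

**Theorem 4.3.** *Let $n\ge C$, $h>0$ and $m\ge C\max\{1,h^{-2}\}$. There is a problem in $\mathcal Q(n,L)$ on $\mathbb R^2$ with strongly convex average such that the cyclic order with period $m$ gives*
$$\|x_{jm}\|\ge\tfrac14(1+c)^j\|x_0\|\qquad\text{for all }j.$$
*The same problem has this property when $\eta$ is replaced by any $\eta'\in[\eta,(1+c)\eta]$.*

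*Proof.* Take $\mathcal P(t,b)$ with $\omega(t)=3\pi/(2m)$ and $b=\varepsilon/m$. Since $t=O(m^{-1/2})$, a sufficiently large $C$ ensures $t,b\le\min\{\varepsilon,h/42\}$ and $1/r,1/m\le\varepsilon$. By (12), $m|\rho|=O(\varepsilon)$. Therefore
$$m(\alpha-1)=\tfrac{3\pi}2\mathrm i+O(\varepsilon),\qquad \alpha^m=-\mathrm i+O(\varepsilon),\qquad mb\zeta=\varepsilon+O(\varepsilon^2).\tag{16}$$
Substituting into (13) gives
$$\varphi(m)=1+\frac{2\varepsilon}{3\pi}(1-\mathrm i)+O(\varepsilon^2).$$
Thus every run multiplies $|\tau|$ by at least $1+\varepsilon/10$.

With $\eta'\in[\eta,(1+\varepsilon)\eta]$, the same components form $\mathcal P(t',b')$, where $\tanh(t'/r)=(\eta'/\eta)\tanh(t/r)$ and $b'=(\eta'/\eta)b$. Both parameters change by a factor $1+O(\varepsilon)$, so (16) still holds. $\square$

### 4.3 Consequences for the convergence rate

On some problems, the wider stability range makes the coin polynomially faster than the periodic rule with the same refresh frequency, even when the periodic rule uses its best constant step size.

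**Corollary 4.1.** *For $n,m\ge C$, there are a problem in $\mathcal Q(n,L)$ with strongly convex average, a point $x_0$, and $\vartheta>0$ such that the following statements hold in the cyclic order.*

*(a) With period $m$ and any constant step size, $\limsup_k\|x_k\|^{1/k}\ge e^{-\vartheta}$.*

*(b) With $p=1/m$ and a suitable constant step size, PVR-RG satisfies*
$$\limsup_k\big(\mathbb E\|x_k\|^2\big)^{1/(2k)}\le\exp\big(-c\,(m^{1/6}+\sqrt m/n)\,\vartheta\big).$$

*Proof.* Let $\eta_0=\sqrt{C/m}/L\le1/L$, with $C$ from Theorem 4.3. Cover $[\eta_0,2n/L]$ by finitely many of the step-size intervals in that theorem, and take the direct sum of the corresponding problems. Add one coordinate on which all components have curvature $L$, and one on which all have curvature $\mu\in(0,L/2]$. Choose $x_0$ with no zero coordinate.

For $\eta\in[\eta_0,2n/L]$, the periodic rule diverges on a planar summand. For $\eta>2n/L$, it diverges on the coordinate of curvature $L$. For $\eta<\eta_0$, each epoch multiplies the last coordinate by $(1-\eta\mu/n)^n\ge e^{-2\eta_0\mu}$. This proves (a) with $\vartheta=2\eta_0\mu$.

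For (b), take $\eta_1L=\max\{(72m)^{-1/3},1/(72n)\}$, which satisfies (7). By Theorem 3.1, all summands except the last converge linearly in mean square, at a rate independent of $\mu$. The last coordinate contracts by a factor of at most $e^{-\eta_1\mu}$ per epoch. For sufficiently small $\mu$, the limit superior in (b) is thus at most $e^{-\eta_1\mu}$. Finally, $\eta_1/(2\eta_0)\ge c(m^{1/6}+\sqrt m/n)$. $\square$

This speedup depends on the problem. The next result shows that the worst-case bound (8) is sharp.

**Proposition 4.1.** *Let $n\ge21$ and let (7) hold. For some problem in $\mathcal Q(n,L)$ and some $x_0$ with $\Delta>0$, PVR-RG in the cyclic order satisfies*
$$\sum_{k=0}^\infty\mathbb E\|\nabla f(x_k)\|^2\ge\frac{c\Delta}\eta\left(1+\frac{h^4}{p\,(p+h^2/n)}\right).$$

*Proof.* It suffices to attain each of the two terms separately. For $f_i(x)=Lx^2/2$ on $\mathbb R$, the sum equals $2L\Delta/(1-(1-h/n)^{2n})\ge\Delta/\eta$.

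For the second term, put $\Lambda=(p+h^2/n)/h^4$. Take $\mathcal P(t,b)$ with $t$ a small absolute multiple of $h$ and with $b\le h^2/n$ sufficiently small. Since $|\alpha|\le1$ and $|1-\alpha|\ge\sin\omega(t)$, we may assume that $|\varphi(T)|\ge1/2$ for all $T$.

The length $T$ of a run is independent of its anchor and satisfies $\mathbb P(T>j)=(1-p)^j$. Hence
$$\mathbb E\sum_{j<T}\alpha^j=\frac1z,\qquad z=1-(1-p)\alpha.$$
We have $|z|\ge\sin\omega(t)\ge ch^2$ and $\operatorname{Re}z\le p+|\rho|+\omega(t)^2/2$. Using (12), $\zeta=1+O(h)$ and (7), we obtain
$$\operatorname{Re}\frac\zeta z\le\frac{\operatorname{Re}z}{|z|^2}+\frac{|\zeta-1|}{|z|}\le C\Lambda.$$
Conditionally on the anchor, (13) therefore gives $\mathbb E|\varphi(T)|^2\ge1-2Cb\Lambda$, which is positive for small $b$. It follows that
$$\sum_j\mathbb E|x_{k_j}|^2\ge\frac{|x_0|^2}{2Cb\Lambda}.$$
Run $j$ has expected length $1/p$, and throughout it $\|\nabla f(x_k)\|\ge\mu|x_{k_j}|/4$, where $\mu=b/\eta$. The total is thus at least $c\mu^2|x_0|^2/(pb\Lambda)\ge c\Delta/(\eta p\Lambda)$. $\square$

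**Remark 4.1.** *The work [1] assumes that each component is bounded below. To meet this assumption in Theorems 4.1–4.3, replace $f_i$ by $f+\chi\,(f_i-f)$, where $\chi$ is smooth, compactly supported, and equal to one on the unit ball. This preserves $f$ and increases the smoothness constant by at most an absolute factor, which changes only the constants in the theorems. The conclusion becomes that the inner iterates leave the unit ball from almost every starting point, however close it is to the minimizer.*

**Remark 4.2.** *Theorems 4.1 and 4.3 extend, in higher dimension, to the shuffle-once scheme. Take the direct sum of all $n!$ relabelings of the example. Whichever permutation is drawn, one summand is visited in its cyclic order. The lower bounds do not cover an independent uniform permutation in every epoch, or algorithms that use an averaged anchor.*

## 5 Conclusion

This paper determined the refresh frequency that keeps variance-reduced shuffling stable under arbitrary permutations on sums of nonconvex quadratics with a convex average. For $C/n\le\eta L\le1/5$, the Bernoulli rule needs frequency $\Theta((\eta L)^3)$, which is optimal among all refresh rules, whereas fixed schedules need $\Theta((\eta L)^2)$. For $\eta L\le1/(72n)$, every positive refresh probability is stable. The corresponding thresholds under independent uniform reshuffling are not settled here.
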